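# The Optimal Accuracy of Cyclic Coordinate Methods on Gaussian Designs, and the Cost of Global $l_q$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic coordinate descent (CCD) for $l_q$ regularization, $0<q<1$, converges to a stationary point under a stepsize condition. We ask whether it can reach a global minimizer, and how much Gauss–Seidel updates can gain over Jacobi updates. We assume a Gaussian measurement matrix, a signal with $N$ i.i.d. entries of finite variance, Gaussian noise of positive variance, and a number of measurements proportional to $N$. For all but countably many sampling ratios, we determine the asymptotically smallest error attainable with a fixed cyclic update order, at all times up to $o(N)$ sweeps. The update rules may be discontinuous, use the whole history and take unlimited computation. The optimal error solves a scalar delay equation and decreases to the fixed point of Bayes approximate message passing. In particular, at these ratios no algorithm improves on that fixed point with $o(N)$ matrix-vector products, whereas earlier results covered a bounded number of Lipschitz iterations. For every $q$, we then give sparse models in which the global $l_q$ minimizers are accurate, but order $N$ sweeps are necessary and, with unlimited computation, sufficient to approach them.

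## I. Introduction

A basic task in compressed sensing and sparse regression is to estimate $x^\natural\in\mathbf R^N$ from
$$y=Ax^\natural+w, \tag{1}$$
where $A\in\mathbf R^{m\times N}$ and $w$ is noise. A popular estimator minimizes
$$T_\lambda(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_q^q,\qquad 0<q<1. \tag{2}$$

Zeng, Peng, Lin and Xu [1] showed that cyclic coordinate descent (CCD) for (2) converges to a stationary point when its stepsize is below $1/\max_i\|A_i\|^2$. They asked whether it reaches a global minimizer, and they regarded its Gauss–Seidel character as an advantage over Jacobi-type thresholding. We study both issues for all cyclic methods at once, by asking how close to $x^\natural$ one can get in a given number of sweeps. Four lines of earlier work are relevant.

The first concerns problem (2) itself. Convergence of CCD is studied in [1]–[3], and linear convergence of descent methods near local minimizers in [4]. Global $l_q$ minimization has good recovery properties [5], but (2) is NP-hard in the worst case [6]. These results do not say how accurate an algorithm can be on typical data.

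The second line is the closest to ours. For Gaussian $A$, the error of approximate message passing (AMP) follows a scalar recursion [7], [8]. Its Bayes version can stall far above the best statistical error [9]. Celentano, Montanari and Wu [10] proved that Bayes AMP is optimal among general first order methods, and Montanari and Wu [11] extended this to nonseparable rules. Both results assume Lipschitz rules and a number of iterations that is fixed as $N\to\infty$. CCD meets neither assumption: its thresholding function jumps, and one sweep consists of $N$ adaptive steps.

The third line gives lower bounds for arbitrary algorithms that use matrix-vector products, for eigenvector computation [12] and for high-precision least squares [13]. These bounds do not address the AMP threshold in sparse recovery.

The fourth line studies particular sequential schedules. Examples are swept AMP [14], message passing with partial updates [15], [16], and block approximations of spin dynamics [17].

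In this paper, we work under the Gaussian model of Assumption 1, which has positive noise. Let $\Psi$ be the error map of Bayes AMP and $e^*$ its largest fixed point. Excluding countably many sampling ratios, we prove that the optimal mean square error of a cyclic method after $t$ sweeps is the solution of
$$\mathcal E(t)=\int_{t-1}^{t}\Psi(\mathcal E(u))\,du,$$
with the initial data given in (5). For any prescribed accuracy, the lower bound holds up to $cN$ sweeps (Theorem 1), and a sequential form of AMP matches it (Theorem 2). Gauss–Seidel updates therefore improve the optimal speed, but not the final error $e^*$. To our knowledge, the lower bound is new even for Jacobi methods once the number of iterations is of order $N$. Theorem 3 applies it to (2) with sparse $\pm1$ signals and small noise.

The proof has two parts. We first show that a small linear number of adaptive matrix-vector products reveals little more than one noisy copy of the signal, whose strength obeys a conservation law. We then simulate coordinate updates by such products. The simulation compares probability laws rather than trajectories, so it needs no continuity. We borrow Gaussian conditioning from [7], [18], and the query-by-query generation of random matrices from [19].

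Section II introduces the model, the methods and the delay equation. Section III proves the lower and upper bounds. Section IV treats $l_q$ regularization, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $A_i$ is the $i$-th column of $A$, and $x_I$ is the restriction of $x$ to $I$. For a subspace $V$, $P_V$ and $P_V^\perp$ are the projections onto $V$ and its orthogonal complement. "W.h.p." means with probability tending to one. Constants $C$ may change from line to line and depend only on the model of Assumption 1.

## II. Cyclic Coordinate Methods

### A. The Random Model

**Assumption 1.** In (1), $A$, $x^\natural$ and $w$ are independent, and $N/m\to\alpha\in(0,\infty)$. Moreover:

- (a) $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, or is obtained from such a matrix by normalizing its columns.
- (b) The entries of $x^\natural$ are i.i.d. copies of a fixed variable $X$ with $0<D:=\operatorname{Var}X<\infty$.
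- (c) $w\sim\mathcal N(0,\sigma^2I_m)$ with a fixed $\sigma>0$.

We use a standard estimate [20]. Let an $m\times n$ matrix have i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1-2\exp(-mt^2/2)$, its norm is at most $1+\sqrt{n/m}+t$ and, if $n\le m$, its least singular value is at least $1-\sqrt{n/m}-t$. In particular, the column norms tend to one uniformly, and the two matrices in (a) differ by $o(1)$ in norm.

### B. The Class of Methods

At step $n\ge0$, CCD takes $i=(n\bmod N)+1$ and changes only that coordinate:
$$x_i^{n+1}\in\arg\min_{v}\Big\{\tfrac12\big(v-x_i^n+\mu A_i^T(Ax^n-y)\big)^2+\lambda\mu|v|^q\Big\}. \tag{3}$$
A *sweep* is one pass through $i=1,\dots,N$. We keep this pattern of access to $A$ and allow any update rule.

**Definition 1.** A *cyclic method of width $d$* maintains vectors $z^1,\dots,z^d\in\mathbf R^N$. Its iterate $x^n$ is the value of $z^1$ before step $n$.

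- (a) It is given $y$, the column norms of $A$ and an independent random seed, and it chooses the initial vectors.
- (b) Before each sweep, it is told $Az^1,\dots,Az^d$, and it may request $d$ products $A^Tu$.
- (c) At step $n$, with $i=(n\bmod N)+1$, it is told the $d$ numbers $A_i^T(Az^l-y)$. It then overwrites the $i$-th entry of each $z^l$.

Every choice is an arbitrary Borel function of everything received so far.

**Remark 1.** CCD has width one, even if $\lambda$, $\mu$ and the penalty are changed adaptively. A Jacobi iteration fits into one sweep. More generally, any algorithm that accesses $A$ through $k$ products with $A$ or $A^T$ is a width-one method with $k+1$ sweeps. Update orders that change between sweeps are not covered.

### C. A Delay Equation

Let $Z\sim\mathcal N(0,1)$ be independent of $X$, and put
$$M(\gamma)=\mathbf E\big(X-\mathbf E[X\mid\sqrt\gamma X+Z]\big)^2,\qquad \Psi(e)=M\Big(\frac1{\sigma^2+\alpha e}\Big). \tag{4}$$
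We have $M(0)=D$. On $(0,\infty)$, $M$ is smooth, $0<M<D$ and $M'<0$ [21]. Hence $\Psi$ is smooth and strictly increasing, and maps $[0,D]$ into $(0,D)$. The error of Bayes AMP after $k$ iterations is the $k$-fold iterate $\Psi^k(D)$.

Let $e^*$ be the largest fixed point of $\Psi$, and let
$$e_*=\sup\{e\in[0,D]:\Psi(e)>e\}\le e^*.$$
We call the model *regular* if $e_*=e^*$. The delay equation is
$$\mathcal E(t)=\int_{t-1}^tf(u)\,du,\qquad f(t)=\begin{cases}D,&-1\le t<0,\\ \Psi(\mathcal E(t)),&t\ge0.\end{cases} \tag{5}$$

**Property 1.**

- (a) Equation (5) has a unique solution with values in $[0,D]$. Both $f$ and $\mathcal E$ are nonincreasing and tend to $e^*$.
- (b) For fixed $X$ and $\sigma$, the model is regular for all but countably many $\alpha$.
- (c) $\mathcal E(k)\le\Psi^k(D)$ for every integer $k\ge0$. If $\beta:=\Psi'(e^*)<1$, then $-t^{-1}\log(\mathcal E(t)-e^*)\to\omega$, where $\omega>0$ solves $\beta(\exp\omega-1)=\omega$. Moreover,
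$$\log(1/\beta)<\omega<2\log(1/\beta).$$

*Proof.* (a) Let $L$ be the Lipschitz constant of $\Psi$ on $[0,D]$. Equation (5) defines a map on measurable functions $f$ with values in $[0,D]$. This map is a contraction for the norm $\sup_t\exp(-2Lt)|f(t)|$. It preserves the closed set of nonincreasing functions with values in $[e^*,D]$, so the solution lies in that set. Its limit is a fixed point of $\Psi$, and thus equals $e^*$.

(b) If $\alpha<\alpha'$, then $\Psi_{\alpha'}(e^*(\alpha))>e^*(\alpha)$, so $e_*(\alpha')\ge e^*(\alpha)$. The open intervals $(e_*(\alpha),e^*(\alpha))$ are therefore disjoint, and only countably many are nonempty.

(c) Monotonicity gives $\mathcal E(k+1)\le\Psi(\mathcal E(k))$. The function $u=\mathcal E-e^*$ is positive, because (5) rules out a first zero.

Fix $\beta'\in(\beta,1)$ and let $\omega'$ be the corresponding root. For large $t$ we have $u(t)\le\beta'\int_{t-1}^tu$, while $\exp(-\omega't)$ satisfies this relation with equality. A multiple of $\exp(-\omega't)$ that exceeds $u$ on a late unit interval therefore cannot meet $u$ afterwards. The same argument with $\beta'<\beta$ gives a lower bound, and we let $\beta'\to\beta$. The last claim follows from $\exp(\omega/2)<(\exp\omega-1)/\omega<\exp\omega$. ∎

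The exponent of Bayes AMP is $\log(1/\beta)$, so the gain in (c) lies strictly between one and two. A gain of about two is familiar from serial decoding schedules [22].

For an integer $J\ge2$, we call numbers $f_p,e_p\in[0,D]$ a *$(J,\delta)$-approximation* if $|f_p-D|\le\delta$ for $-J\le p<0$ and
$$|f_p-\Psi(e_p)|\le\delta,\qquad\Big|e_p-\frac1J\sum_{l=p-J}^{p-1}f_l\Big|\le\delta\qquad(p\ge0).$$

**Property 2.** A $(J,\delta)$-approximation satisfies
$$|e_{\lfloor Jt\rfloor}-\mathcal E(t)|\le C\exp(Ct)\,(\delta+1/J).$$
If $e\in[0,D]$ and $\Psi(e)\ge e+2\delta$, then also $e_p\ge e$ for all $p$.

*Proof.* Let $u_p=|e_p-\mathcal E(p/J)|$. Since $f$ is monotone, its Riemann sums on a unit interval have error at most $D/J$. Hence
$$u_p\le2\delta+\frac DJ+\frac LJ\sum_{0\le l<p}u_l.$$
The first claim follows from Gronwall's inequality, since $\mathcal E$ is $D$-Lipschitz. For the second, suppose $e_l\ge e$ for $0\le l<p$. Then $f_l\ge\Psi(e)-\delta$ for all $l<p$, so $e_p\ge\Psi(e)-2\delta\ge e$. ∎

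## III. Error Analysis

We first bound the information carried by products with a Gaussian matrix. We then reduce cyclic methods to such products, prove the lower bound, and show that it is attained.

### A. Some Basic Properties of Gaussian Measurements

Fix $0<\tau\le\min\{1,\sigma^2/2\}$. We work with the smoothed signal
$$\bar x=x^\natural+\tau g,$$
where $g\sim\mathcal N(0,I_N)$ is independent of $x^\natural$. A *$(k,\Gamma)$-observer* is a randomized procedure that outputs a vector $\hat x$ after finitely many adaptive requests of two kinds:

- at most $k$ exact measurements $\langle v_l,\bar x\rangle$, along orthonormal directions $v_l$;
- noisy copies $a_j\bar x+Z_j$, with fresh $Z_j\sim\mathcal N(0,I_N)$ and $\sum_ja_j^2\le\Gamma$.

**Lemma 1.** For $\Gamma\ge0$ and $\iota>0$ there is $c_1>0$, depending only on $\Gamma$, $\iota$ and the law of $X$, with the following property. For every $(k,\Gamma)$-observer with $1\le k\le N$, every index set $I$ and every $R>0$,
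$$\Pr\Big(\|\hat x_I-x^\natural_I\|^2<|I|(M(\Gamma)-\iota),\ \|\bar x\|^2\le R\Big)\le\Big(\frac{3R(\Gamma+\tau^{-2})}{k}\Big)^{k/2}\exp(-c_1|I|).$$

*Proof.* Let $Y_u-u\bar x$, $0\le u\le\Gamma$, be a standard Brownian motion independent of $(x^\natural,g)$. Answer a request of amplitude $a\ne0$ by $(Y_{u+a^2}-Y_u)/a$, where $u$ is the sum of the earlier squared amplitudes. Use independent noise if $a=0$. By the strong Markov property, these answers have the right law.

The path $(Y_u)$ is determined by $Y:=Y_\Gamma$ and a Brownian bridge independent of $(x^\natural,g,Y)$. Absorb the bridge into the seed, and add dummy measurements so that there are exactly $k$. Then $\hat x$ is a function of $Y$, the seed and $h=(\langle v_l,\bar x\rangle)_{l\le k}$.

Given $x^\natural$, $Y$ and the seed, $\bar x$ is Gaussian with covariance $(\Gamma+\tau^{-2})^{-1}I$. Each $v_l$ is determined by the earlier measurements and is orthogonal to the earlier directions. So $h$ has conditional density at most $((\Gamma+\tau^{-2})/2\pi)^{k/2}$. On the event in question, $h$ lies in the ball $\|h\|^2\le R$, whose volume is at most $(6\pi R/k)^{k/2}$. By Fubini's theorem, it remains to prove the bound $\exp(-c_1|I|)$ when $h$ is replaced by an arbitrary constant.

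In that case $\hat x$ is a function of $Y'=Y-\Gamma\tau g$ and of randomness independent of $(x^\natural,Y')$. The pairs $(x_i^\natural,Y_i')$ are i.i.d. copies of $(X,\Gamma X+\sqrt\Gamma Z)$. Conditioning on $Y'$ gives, for $\theta>0$,
$$\mathbf E\exp(-\theta\|\hat x_I-x_I^\natural\|^2)\le(1-\theta M_\theta)^{|I|},$$
where
$$M_\theta=\mathbf E\inf_a\mathbf E\Big[\frac{1-\exp(-\theta(a-x_1^\natural)^2)}{\theta}\,\Big|\,Y_1'\Big].$$
The inner expectation is continuous in $a$ on the compact set $[-\infty,\infty]$. As $\theta\downarrow0$, it increases to the conditional squared error, so its minimum increases to the conditional variance. Thus $M_\theta\uparrow M(\Gamma)$. Choose $\theta$ with $M_\theta\ge M(\Gamma)-\iota/2$. Markov's inequality gives the claim with $c_1=\theta\iota/2$. ∎

Next, define
$$s_0=\sigma^2+\alpha(\mathbf EX^2+\tau^2),\qquad\bar\sigma^2=s_0-\|\bar x\|^2/m,$$
$$\mathcal G=\{\bar\sigma^2\ge\sigma^2-\tau,\ \|g\|^2\le2N\}.$$
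By the law of large numbers, $\bar\sigma^2\to\sigma^2$ in probability, and $\mathcal G$ holds w.h.p.

The *Gaussian experiment* is defined on $\mathcal G$. Its data are $y=G\bar x+\bar\sigma w_0$, where $G$ has i.i.d. $\mathcal N(0,1/m)$ entries, $w_0\sim\mathcal N(0,I_m)$, and both are independent of each other and of $(x^\natural,g)$. An algorithm knows $y$ and an independent seed. It makes $k<\min\{m,N\}$ adaptive queries, each either *forward*, $Gv$, or *backward*, $G^Tu$.

Let $V$ and $U$ be the spans of the earlier forward and backward query vectors. By Gram–Schmidt, we may assume that each new vector has unit length and is orthogonal to $V$ or $U$, respectively. Since $GP_V$ and $P_UG$ are known, the new information is $\sqrt mP_U^\perp Gv$ or $\sqrt mP_V^\perp G^Tu$. We call it the *answer*. We track
$$s=s_0-\frac{\|P_V\bar x\|^2}{m}=\bar\sigma^2+\frac{\|P_V^\perp\bar x\|^2}{m},\qquad\xi=\frac1sP_U^\perp(y-GP_V\bar x). \tag{6}$$
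On $\mathcal G$ we have $\sigma^2/2\le s\le s_0$. Primes denote values after a query.

**Lemma 2.** Given $(x^\natural,g)\in\mathcal G$, we have $y\sim\mathcal N(0,s_0I)$. Given also $y$, the seed and the earlier answers, the following hold.

- (a) For a forward query, let $h=\langle v,\bar x\rangle$. Then $s'=s-h^2/m$, and the answer $\zeta$ has law $\mathcal N(h\xi/\sqrt m,\,(s'/s)P_U^\perp)$. Moreover,
$$\xi'=\frac{s\xi-h\zeta/\sqrt m}{s'}\sim\mathcal N\Big(\xi,\Big(\frac1{s'}-\frac1s\Big)P_U^\perp\Big).$$
- (b) For a backward query, let $a=\langle u,\xi\rangle/\sqrt m$ and $x^\perp=P_V^\perp\bar x$. Then $s'=s$ and $\xi'=\xi-\sqrt m\,au$, and the answer has law
$$\mathcal N\big(ax^\perp,\ P_V^\perp-x^\perp(x^\perp)^T/(ms)\big).$$

*Proof.* The matrix $H=[\sqrt mG,\,w_0]$ is standard Gaussian, and $y$ is its product with the vector $(\bar x/\sqrt m,\bar\sigma)$, whose squared norm is $s_0$. Each query is determined by the past and reveals a linear function of $H$. By induction, the part of $H$ orthogonal to all queried directions is standard Gaussian and independent of the past.

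Put $z=(P_V^\perp\bar x/\sqrt m,\bar\sigma)$ and $\Pi=P_V^\perp\oplus1$. Then $\|z\|^2=s$ and $P_U^\perp Hz=s\xi$. So the conditional law of $P_U^\perp H\Pi$ is that of
$$\xi z^T+P_U^\perp H'(\Pi-zz^T/s),$$
where $H'$ is a fresh copy of $H$. Multiplying by $(v,0)$ on the right, or by $u^T$ on the left, gives the laws of the answers. The updates follow from (6) and the identity $h^2/(mss')=1/s'-1/s$. ∎

The *ideal experiment* has the same transitions, except that the covariance in (b) is replaced by $P_V^\perp$. Let $\mathbf P_G$ and $\mathbf P_{\rm id}$ be the laws of the two experiments, restricted to $\mathcal G$ without renormalization.

On $V^\perp$, the covariance in (b) has one eigenvalue $\bar\sigma^2/s\le1$, and its other eigenvalues equal one. The corresponding density is thus at most $\sqrt s/\bar\sigma$ times the ideal one. For events determined by $x^\natural$, $g$, $y$, the seed and the answers, it follows that
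$$\mathbf P_G\le\exp(Ck)\,\mathbf P_{\rm id}. \tag{7}$$

An observer can run the ideal experiment. It draws $y$ itself. For a forward query, it measures $h$ and then draws the answer. For a backward query, it computes $a$, requests a noisy copy of amplitude $a$, and projects it onto $V^\perp$. Let $\gamma$ be the sum of the values $a^2$ used so far. The next lemma is the conservation law mentioned in the introduction.

**Lemma 3.** For every $\iota>0$ there is $c_2>0$, depending only on $\iota$ and $\sigma$, such that
$$\mathbf P_{\rm id}\big(\gamma>1/s+\iota/2\ \text{at some time}\big)\le\exp(-c_2m).$$

*Proof.* Condition on $(x^\natural,g)\in\mathcal G$ and write $r=1/s$. Following Robbins's method of mixtures [23], for $\theta>0$ let
$$\Lambda=(1+\theta r)^{-m/2}\exp\Big(\frac{\theta(\|\xi\|^2+m\gamma)}{2(1+\theta r)}\Big).$$
A backward query changes neither $r$ nor $\|\xi\|^2+m\gamma$. At a forward query, $\gamma$ is unchanged and $r'\ge r$ is determined by the past. By Lemma 2(a),
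$$\mathbf E\Big[\exp\frac{\theta\|\xi'\|^2}{2(1+\theta r')}\,\Big|\,\text{past}\Big]=\Big(\frac{1+\theta r'}{1+\theta r}\Big)^{(\dim U^\perp)/2}\exp\frac{\theta\|\xi\|^2}{2(1+\theta r)}.$$
So $\Lambda$ is a supermartingale. Drawing $y$ is a transition of the same form from $r=0$ and $\xi=0$, where $\Lambda=1$.

By the maximal inequality, $\Lambda$ stays below $\exp(\theta^2m/2)$ except with probability $\exp(-\theta^2m/2)$. While it does,
$$\gamma\le(1+\theta r)(r+\theta).$$
Since $r\le2/\sigma^2$, the right side is at most $r+\iota/2$ for small $\theta$. ∎

### B. Reduction to Matrix-Vector Products

Consider a method of width $d$ that runs for $K\ge1$ sweeps. Let $B$ be a large fixed integer, and assume $4BdK<\min\{m,N\}$. Split the coordinates into $B$ consecutive *blocks* according to the value of $\lfloor B(i-1)/N\rfloor$. In this subsection, a subscript $b$ denotes restriction to a block, and $N_b$ is its size.

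The submatrices $A_b$ are independent and invariant under left rotations. We may therefore write
$$A_b=O_bE_bS_b,\qquad S_b=(A_b^TA_b)^{1/2}. \tag{8}$$
Here $E_b$ embeds $\mathbf R^{N_b}$ as the first coordinates of $\mathbf R^m$. The $O_b$ are independent Haar orthogonal $m\times m$ matrices, independent of $S=\operatorname{diag}(S_b)$.

Suppose $S$ is known; it determines the column norms. Let one of the method's vectors have value $z^{\rm in}$ on entering block $b$ and current value $z$. For $i$ in that block,
$$A_i^T(Az-y)=\big[S_bE_b^TO_b^T(Az^{\rm in}-y)+S_b^2(z-z^{\rm in})_b\big]_i.$$
So the method can be executed *exactly* using the following queries:

- $d$ products with each $O_b$ at initialization;
- $d$ products with each $O_b^T$ before each sweep;
- $d$ products with $O_b^T$ on entering block $b$, and $d$ with $O_b$ on leaving it.

Each block receives $k_0=d(3K+1)\le4dK$ queries, in a deterministic pattern.

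We now generate $O_b$ during the run from a standard Gaussian $m\times m$ matrix $W_b$. The $W_b$ are independent. For each block, we build orthonormal frames $\phi_1,\phi_2,\dots$ and $\psi_1,\psi_2,\dots$, and declare $O_b\phi_j=\psi_j$. Let $\Pi_j$ and $\Pi_j'$ project onto the complements of the first $j$ vectors of the two frames.

- At a *forward step* (a product with $O_b$), $\phi_j$ is the normalized image of the query under $\Pi_{j-1}$. Then $\psi_j$ is the direction of $\Pi_{j-1}'W_b\phi_j$.
- At a *backward step* (a product with $O_b^T$), $\psi_j$ is the normalized image of the query under $\Pi_{j-1}'$. Then $\phi_j$ is the direction of $\Pi_{j-1}W_b^T\psi_j$.

If the projected query vanishes, we pick a unit vector in the relevant complement by a fixed rule. After the run, we make forward steps at the $N_b$ columns of $E_b$, and then further forward steps until the frames are complete.

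**Lemma 4.** Fix $y$, $S$ and the seed. The matrices $O_b$ constructed above are independent and Haar distributed. The numbers $R_{ij}=\psi_i^TW_b\phi_j$, over all $b,i,j$, are mutually independent and independent of all the frames. The entry $R_{jj}$ has the chi law with $m-j+1$ degrees of freedom. For $i>j$, $R_{ij}=0$ and $R_{ji}\sim\mathcal N(0,1)$ if step $j$ is forward, and the reverse holds if it is backward.

*Proof.* Inductively, $\Pi_{j-1}'W_b\Pi_{j-1}$ is standard Gaussian on the two complements, given the past. A forward step splits it into four conditionally independent parts:

1. the uniform direction $\psi_j$;
2. the length $R_{jj}$;
3. the standard Gaussian vector $\Pi_jW_b^T\psi_j$;
4. the standard Gaussian matrix $\Pi_j'W_b\Pi_j$.

A backward step is symmetric. Parts 2 and 3 are never used to build the frames, which gives the law of the $R_{ij}$.

Each new direction is uniform on the unit sphere of the appropriate complement. This is also the conditional law of the answer when independent Haar matrices are queried. Hence the completed frames, and so the $O_b$, have the same law in both constructions. ∎

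Let $\mathbf Q$ be the law under which $x^\natural$, $g$, $S$, the seed and the $W_b$ are independent. For each $y$, construct the $O_b$ as above and define $A$ by (8). Also put
$$G=m^{-1/2}[W_1E_1,\dots,W_BE_B].$$
Let $\mathsf n_\sigma$ be the density of $\mathcal N(0,\sigma^2I_m)$, and consider the measures
$$d\mathbf P=\mathsf n_\sigma(y-Ax^\natural)\,dy\,d\mathbf Q,\qquad d\mathbf P_G=\mathbf 1_{\mathcal G}\,\mathsf n_{\bar\sigma}(y-G\bar x)\,dy\,d\mathbf Q. \tag{9}$$

By Lemma 4, for each fixed $y$ the matrix $A$ has its original law and is independent of $x^\natural$, $g$ and the seed. Thus $\mathbf P$ is a probability measure under which $(x^\natural,A,y,(x^n))$ has exactly the law of the original problem.

The matrix $G$ does not depend on $y$, so $\mathbf P_G$ is the Gaussian experiment. Its seed consists of $S$, the original seed and the columns of the $W_b$ not used in $G$. The iterates are computed from $Bk_0$ products with $G$ or $G^T$. A forward step for block $b$ multiplies $G$ by a vector supported in that block.

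**Lemma 5.** For $B$ sufficiently large and every event $\mathcal A$,
$$\mathbf P(\mathcal A)\le\exp\big(C(\tau+B^{-1/2})N\big)\,\mathbf P_G(\mathcal A)+o(1).$$
The constant $C$ does not depend on $\tau$ or $B$.

*Proof.* We show that, w.h.p. under $\mathbf P$,
$$\|G\bar x-Ax^\natural\|\le C(\tau+B^{-1/2})\sqrt N. \tag{10}$$
This suffices. Indeed, under $\mathbf P$ we have $\bar\sigma\to\sigma$ and $\|y-Ax^\natural\|^2/m\to\sigma^2$, and $\mathcal G$ holds w.h.p. So (10) bounds the logarithm of the ratio of the densities in (9) by $C(\tau+B^{-1/2})N$, w.h.p.

*Step 1: crude bounds.* W.h.p. under $\mathbf P$,
$$\|y\|^2\le Cm,\quad\|A\|\le C,\quad\|S^{-1}-I\|\le CB^{-1/2},\quad\max_b\|x_b^\natural\|^2\le CN/B.$$
Since $\mathsf n_\sigma\le(2\pi\sigma^2)^{-m/2}$, integration over the ball $\|y\|^2\le Cm$ gives
$$\mathbf P(\mathcal B)\le\exp(Cm)\sup_y\mathbf Q(\mathcal B_y)+o(1) \tag{11}$$
for any event $\mathcal B$ with sections $\mathcal B_y$. In particular, $\|G\|\le C$ w.h.p.

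Let $c_{bj}=\langle\phi_j,E_bx_b^\natural\rangle$, using the frame of block $b$. Under $\mathbf Q$, a backward step draws $\phi_j$ uniformly from the unit sphere of a space of dimension $n\ge m/2$. For a fixed unit vector $z$, the even moments of $\sqrt n\langle\phi_j,z\rangle$ are at most the Gaussian ones. Hence $\exp(m\langle\phi_j,z\rangle^2/8)$ has conditional mean at most $\sqrt2$. Omitting blocks with $x_b^\natural=0$, we get
$$\mathbf E_{\mathbf Q}\exp\Big(\frac m8\sum_b\sum_{j\ \rm backward}\frac{c_{bj}^2}{\|x_b^\natural\|^2}\Big)\le2^{N/2}.$$
By Markov's inequality and (11), the double sum is at most $C$ w.h.p. under $\mathbf P$. Therefore, w.h.p.,
$$\sum_b\sum_{j\ \rm backward}c_{bj}^2\le CN/B. \tag{12}$$

*Step 2: the main term.* Write
$$G\bar x-Ax^\natural=\tau Gg+A(S^{-1}-I)x^\natural+F,$$
$$F=\sum_b\sum_{i,j}\Big(\frac{R_{ij}}{\sqrt m}-\mathbf 1_{i=j}\Big)c_{bj}\psi_i,$$
where $R_{ij}$ and $\psi_i$ belong to block $b$. Step 1 bounds the first two terms.

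Condition on $y$, $x^\natural$, $S$, the seed and the frames. The density of $\mathbf P$ in (9) is then constant, so the $R_{ij}$ keep the law given in Lemma 4. By the way the frames were completed, $c_{bj}=0$ for $j>k_0+N_b$, and $k_0+N_b\le\ell:=3N/B$.

A chi variable with $n$ degrees of freedom has variance at most one and mean in $[\sqrt{n-1},\sqrt n]$. Thus $|\mathbf ER_{jj}/\sqrt m-1|\le j/m$, and
$$\|\mathbf EF\|\le\frac\ell m\sum_b\|x_b^\natural\|\le C\sqrt{N/B}.$$
Column $j$ of $(R_{ij})$ has at most $j$ nonzero entries if step $j$ is forward, and at most $m$ otherwise. By independence and (12),
$$\mathbf E\|F-\mathbf EF\|^2\le\frac\ell m\|x^\natural\|^2+\sum_b\sum_{j\ \rm backward}c_{bj}^2\le CN/B.$$
Finally, represent each chi variable as the norm of a Gaussian vector. Then $\|F\|$ is a function of standard Gaussians with Lipschitz constant at most $\|x^\natural\|/\sqrt m\le C$. Gaussian concentration gives $\|F\|\le C\sqrt{N/B}$ w.h.p., which proves (10). ∎

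### C. The Lower Bound

**Theorem 1.** Let Assumption 1 hold, and fix $\varepsilon>0$ and $t_0<\infty$. There is $c>0$ such that the following holds for every cyclic method of width $d$ run for $K$ sweeps, where $dK\le cN$. W.h.p., simultaneously for all $n\le KN$,
$$\frac1N\|x^n-x^\natural\|^2\ge\begin{cases}\mathcal E(n/N)-\varepsilon,&n\le t_0N,\\ e_*-\varepsilon,&n>t_0N.\end{cases}$$
If the model is regular, $c$ can be chosen so that the first bound holds for all $n\le KN$. The method, $d$ and $K$ may depend on $N$.

*Proof.* The statement for regular models follows from the general one, applied with $\varepsilon/2$ and a $t_0$ such that $\mathcal E(t_0)\le e^*+\varepsilon/2$.

*Step 1: a comparison sequence.* Take $J\ge2$ and $\iota\in(0,1)$. Set $\Gamma_p=0$ for $-J\le p<0$, and define recursively
$$f_p=\max\{M(\Gamma_p)-\iota,\,0\}\quad(p\ge-J),\qquad e_p=\frac1J\sum_{l=p-J+1}^{p-1}f_l\quad(p\ge0).$$
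For $p\ge0$, $\Gamma_p$ is the least multiple of $\iota$ that is at least $(\sigma^2+\alpha e_p)^{-1}+\iota$. The $\Gamma_p$ take finitely many values, and $(f_p,e_p)$ is a $(J,\,C\iota+D/J)$-approximation. By Property 2 and the definition of $e_*$, we can fix $J$ and $\iota$ so that
$$e_{\lfloor Jt\rfloor}\ge\mathcal E(t)-\frac\varepsilon2\quad(t\le t_0),\qquad e_p\ge e_*-\frac\varepsilon2\quad(p\ge0). \tag{13}$$

*Step 2: phases.* Step $n$ belongs to *phase* $p=\lfloor Jn/N\rfloor$. Let $I_p$ be the group of coordinates updated in that phase. It depends only on $p$ modulo $J$, which also defines it for negative $p$, and $|I_p|\ge N/J-1$.

Use the simulation of Section III-B with $B$ a multiple of $J$, so that each group is a union of blocks. Assign the initial forward queries, group by group, to phases $-J,\dots,-1$. These phases contain no backward query. In every phase $p$, all forward vectors are supported in $I_p$.

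There are at most $\kappa N$ queries, where $\kappa=4Bc$ will be small. Gram–Schmidt can therefore be carried out within each group, and $V$ is the direct sum of its parts in the groups.

Let $\mathcal A$ be the event that, at the end of some phase $p$, the iterate has squared error less than $|I_p|f_p$ on $I_p$. In phase $p$, the groups $I_{p-J+1},\dots,I_{p-1}$ keep the values they had at the ends of their own phases. So outside $\mathcal A$,
$$\|x^n-x^\natural\|^2\ge Ne_{\lfloor Jn/N\rfloor}-JD\qquad(n\le KN).$$
By (13), it suffices to prove $\mathbf P(\mathcal A)\to0$.

*Step 3: the ideal experiment.* Consider two statements.

- (i) At all times, $\gamma\le1/s+\iota/2$.
- (ii) At the end of every phase $p$ at which $\gamma\le\Gamma_p$, both the iterate and $P_V\bar x$ have squared distance at least $|I_p|f_p$ from $x^\natural$ on $I_p$.

Lemma 3 bounds the probability that (i) fails. For (ii), let an observer run the experiment to the end of phase $p$. It stops early if a request would exceed the budget $\Gamma_p$ or if $s$ becomes nonpositive; the latter never happens on $\mathcal G$. It knows the iterate, and it knows $P_V\bar x$ from its exact measurements.

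Apply Lemma 1 with $k=\lceil\kappa N\rceil$ and $R=ms_0$, and sum over the two estimators and the $J(K+1)$ phases. For large $N$,
$$\mathbf P_{\rm id}(\text{(i) or (ii) fails})\le\exp\Big(N\Big[\kappa\log\frac C{\kappa\tau^2}-c_3\Big]\Big), \tag{14}$$
where $c_3>0$ depends only on $J$, $\iota$ and the model.

Suppose that (i), (ii) and $\mathcal G$ hold. We show by induction that $\gamma\le\Gamma_p$ at the end of each phase $p$. For $p<0$ we have $\gamma=0$. For $p\ge0$, apply (ii) to the preceding $J-1$ phases. The parts of $V$ in those groups have not changed since, so at the end of phase $p$,
$$\|P_V\bar x-x^\natural\|^2\ge Ne_p-JD.$$
Also, $\|P_V^\perp\bar x\|\ge\|P_V\bar x-x^\natural\|-\tau\sqrt{2N}$. For large $N$, (6) therefore gives $s\ge\sigma^2+\alpha e_p-C\tau$. Since $s\ge\sigma^2/2$, statement (i) yields
$$\gamma\le\frac1{\sigma^2+\alpha e_p}+C\tau+\frac\iota2\le\Gamma_p,$$
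provided that $C\tau\le\iota/2$. This completes the induction, and (ii) now excludes $\mathcal A$.

*Step 4: the constants.* Combining Lemma 5, (7) and (14),
$$\mathbf P(\mathcal A)\le\exp\Big(N\Big[C(\tau+B^{-1/2}+\kappa)+\kappa\log\frac C{\kappa\tau^2}-c_3\Big]\Big)+o(1).$$
The constant $c_3$ was fixed before $\tau$, $B$ and $\kappa$. Choose $\tau$ small and $B$ large, and then $\kappa$ small, so that the bracket is negative. Set $c=\kappa/(4B)$. ∎

By Remark 1, Theorem 1 contains the following statement about general first order algorithms.

**Corollary 1.** Let Assumption 1 hold and let the model be regular. For every $\varepsilon>0$ there is $c>0$ such that any estimator computed from $y$ and at most $cN$ adaptive products with $A$ or $A^T$ has squared error at least $(e^*-\varepsilon)N$, w.h.p.

**Remark 2.** Positive noise cannot be dropped in general. Let $\sigma=0$, let $A$ have i.i.d. Gaussian entries, and let $X$ take finitely many values. The identity $\langle A^Ty,x^\natural\rangle=\|y\|^2$ then almost surely singles out a nonzero $x^\natural$ among the finitely many candidates, after one product.

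### D. A Method That Attains the Bound

We use the state evolution theorem for AMP [7], [8], in the form with memory used in [10], [11].

**Lemma 6** (state evolution). Let Assumption 1 hold with i.i.d. entries. Give each index $i$ a deterministic label $b_i$ from a finite set, with convergent label frequencies. Let $F_p(\,\cdot\,;b)$ be Lipschitz functions of $p$ real arguments, and define
$$\hat x_i^p=F_p(h_i^0,\dots,h_i^{p-1};b_i),$$
$$r^p=y-A\hat x^p+\alpha\sum_{l<p}\mathbf E[\partial_lF_p]\,r^l,\qquad h^p=\hat x^p+A^Tr^p.$$
For fixed $p$, the empirical law of $(b_i,x_i^\natural,h_i^0,\dots,h_i^p)$ converges in probability, weakly and with second moments, to the law of $(b,X,X+Z_0,\dots,X+Z_p)$. Here $b$, $X$ and the centered Gaussian vector $(Z_l)$ are independent, and
$$\mathbf EZ_pZ_l=\sigma^2+\alpha\,\mathbf E(F_p-X)(F_l-X).$$
All expectations refer to this limit law.

**Theorem 2.** Let Assumption 1 hold. For every $\varepsilon>0$ there is a cyclic method, of width independent of $N$, such that w.h.p.
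$$\frac1N\|x^n-x^\natural\|^2\le\mathcal E(n/N)+\varepsilon\qquad\text{for all }n\ge0.$$

*Proof.* The method is a groupwise AMP in the spirit of [14], [16]. Choose an integer $K$ with $\mathcal E(K)\le e^*+\varepsilon/2$, and use the groups $I_p$ from the proof of Theorem 1. Put $f_p=D$ for $p<0$. For $p\ge0$, let
$$e_p=\frac1J\sum_{l=p-J}^{p-1}f_l,\qquad Y_p=X+\sqrt{\sigma^2+\alpha e_p}\,Z.$$
Since Lipschitz functions are dense in $L^2$, there is a Lipschitz $\eta_p$ with
$$f_p:=\mathbf E(\eta_p(Y_p)-X)^2\le\min\{\Psi(e_p)+1/J,\ D\}.$$
Then $(f_p,e_p)$ is a $(J,1/J)$-approximation.

Start with all entries of $\hat x^0$ equal to $\mathbf EX$. For $0\le p<JK$, set
$$r^p=y-A\hat x^p+\frac\alpha J\sum_{l=\max\{0,p-J\}}^{p-1}\mathbf E[\eta_l'(Y_l)]\,r^l,$$
$$\hat x_i^{p+1}=\eta_p(\hat x_i^p+A_i^Tr^p)\qquad(i\in I_p), \tag{15}$$
and leave the other entries unchanged. After $K$ sweeps, make no further changes.

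This is a cyclic method of width $JK+1$. For each $l<JK$, keep a vector that copies the iterate until phase $l$ begins and is then frozen at $\hat x^l$. Since $r^p$ is a fixed linear combination of the residuals $y-A\hat x^l$ with $l\le p$, the number $A_i^Tr^p$ is available when (15) needs it.

Apply Lemma 6 with the groups as labels. The squared error on $I_p$ after phase $p$ is $(f_p/J+o(1))N$. During phase $p$, the mean square error is therefore at most $e_p+D/J+o(1)$. For large $J$, Property 2 gives the claim for $n\le KN$, and the choice of $K$ extends it to all $n$.

Normalizing the columns changes $A$ by $o(1)$ in norm and $y$ by $o(\sqrt N)$. The recursion has boundedly many Lipschitz steps, so its iterates change by $o(\sqrt N)$. ∎

Run directly, (15) costs one inner product and one residual update per coordinate, as CCD does, plus $O(Jm)$ operations per phase.

## IV. Global Minimizers of $l_q$ Regularization

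We now return to the question raised in [1]. For $0<q<1$, put
$$\vartheta=\frac q{2-q},\qquad c_q=\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}<1.$$
For example, $c_{2/3}=1/2$.

**Lemma 7.** Let $x\in\{0,\pm1\}^N$ have support $I$ of size $k\ge1$. If $\|x+h\|_q^q\le k$, then $\|h_{I^c}\|_1^2\le c_qk\|h\|^2$.

*Proof.* Define $a\in[0,1]$ and $u\ge0$ by $ka=\sum_{i\in I}\min\{|h_i|,1\}$ and $ku=\|h_{I^c}\|^2$. Then $\|h\|^2\ge k(a^2+u)$. For $i\in I$ we have $1-|x_i+h_i|^q\le\min\{|h_i|,1\}$, so $\|h_{I^c}\|_q^q\le ka$. By Hölder's inequality, the bound $a\le1$ and the weighted arithmetic-geometric mean inequality,
$$k^{-2}\|h_{I^c}\|_1^2\le(a^2)^{1/(2-q)}u^{1-\vartheta}\le(a^2)^\vartheta u^{1-\vartheta}\le c_q(a^2+u).\qquad∎$$

**Theorem 3.** Let $0<q<1$, $c_q<\nu<1$ and $0<\varepsilon<1/2$. There are $\rho_0,\lambda_0,\Delta>0$ with the following property. Fix $0<\rho\le\rho_0$ and $0<\lambda\le\lambda_0$. Let Assumption 1 hold, where $X$ equals $1$ or $-1$ with probability $\rho/2$ each and is zero otherwise, and
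$$\frac mN\to2\nu\rho\log\frac1\rho,\qquad0<\sigma^2\le\Delta\lambda\alpha\rho.$$

- (a) W.h.p., every $z$ with $T_\lambda(z)\le(1+\Delta)\min T_\lambda$ satisfies $\|z-x^\natural\|^2\le\varepsilon\|x^\natural\|^2$.
- (b) There is $c>0$ such that every cyclic method with $dK\le cN$ satisfies, w.h.p. and for all $n\le KN$,
$$\|x^n-x^\natural\|^2\ge(1-\varepsilon)\|x^\natural\|^2,\qquad T_\lambda(x^n)>(1+\Delta)\min T_\lambda.$$
- (c) A method of width one with unlimited computation finds a global minimizer in $m$ sweeps.

*Proof.* Write $L=\log(1/\rho)$. Let $I$ be the support of $x^\natural$ and $k=|I|$, so that $k=\|x^\natural\|^2=\|x^\natural\|_q^q=(\rho+o(1))N$.

(a) Let $\mathcal C$ be the set of unit vectors $h$ with $\|h_{I^c}\|_1\le\sqrt{c_qk}$. For $g\sim\mathcal N(0,I_N)$ and $h\in\mathcal C$,
$$\langle g,h\rangle\le\|g_I\|+\sqrt{2Lc_qk}+\big\|(|g|-\sqrt{2L})_+\big\|.$$
Since $\mathbf E(|Z|-\sqrt{2L})_+^2\le\rho$, the width $\mathsf w=\mathbf E\sup_{\mathcal C}\langle g,h\rangle$ satisfies
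$$\mathsf w/\sqrt m\le\sqrt{c_q/\nu}+\sqrt{2/(\nu L)}+o(1).$$
For i.i.d. entries, Gordon's theorem [24] states that $\sqrt m\min_{\mathcal C}\|Ah\|\ge\sqrt{m-1}-\mathsf w-t$ with probability at least $1-\exp(-t^2/2)$. Thus, for small $\rho$ and either version of $A$, w.h.p.
$$\min_{h\in\mathcal C}\|Ah\|\ge b:=\tfrac12\big(1-\sqrt{c_q/\nu}\big). \tag{16}$$

W.h.p. we also have $\|w\|^2\le2\Delta\lambda k$ and $\|Ax^\natural\|\le2\sqrt k$. Take $\Delta\le1$. For $z$ as in (a), comparison with $T_\lambda(x^\natural)$ gives $T_\lambda(z)\le(1+3\Delta)\lambda k$. Hence
$$\|z\|_q^q\le(1+3\Delta)k,\qquad\|A(z-x^\natural)\|\le5\sqrt{\lambda k}.$$
Let $\zeta=(1+3\Delta)^{-1/q}$. Lemma 7 applies to $h=\zeta z-x^\natural$, so (16) gives
$$b\,\|\zeta z-x^\natural\|\le\big(5\sqrt\lambda+2(1-\zeta)\big)\sqrt k.$$
Since $\zeta\|z-x^\natural\|\le\|\zeta z-x^\natural\|+(1-\zeta)\sqrt k$, claim (a) follows for small $\lambda_0$ and $\Delta$.

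(b) Choose $0<\varepsilon'\le\varepsilon/2$ with $\nu'=\nu/(1-\varepsilon')<1$. Put $e=(1-\varepsilon')\rho$ and $\gamma=2\nu'L$. Then $\alpha e=1/\gamma$, so $\Psi(e)\ge M(\gamma)$.

We now use the all-or-nothing behavior of the scalar channel (cf. [25]). With $Y=\sqrt\gamma X+Z$,
$$M(\gamma)=\rho-\mathbf E\big[X\,\mathbf E[X\mid Y]\big]\ge\rho-\rho\,\mathbf E\big[\Pr(X\ne0\mid Y)\,\big|\,X=1\big].$$
Given $X=1$, the posterior odds of $X\ne0$ are
$$\frac{\rho}{1-\rho}\exp(-\gamma/2)\cosh(\gamma+\sqrt\gamma Z)\le\frac{\exp\big(-(1-\nu')L+\sqrt{2L}\,|Z|\big)}{1-\rho}.$$
They tend to zero in probability as $\rho\to0$, so $M(\gamma)/\rho\to1$. For small $\rho$ we therefore have $\Psi(e)>e$, and hence $e_*>e$. Theorem 1 gives $\|x^n-x^\natural\|^2\ge eN\ge(1-\varepsilon)k$ w.h.p. The objective bound follows from (a), because $\varepsilon<1/2$.

(c) Before the $j$-th sweep, request the product of $A^T$ with the $j$-th coordinate vector. After $m$ requests, $A$ is known. Write a global minimizer during the last sweep. ∎

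**Remark 3.** Theorem 3(b) covers the output of CCD under a usual termination rule. Run (3) from zero with a fixed $\mu\in(0,1)$. Property 4 of [1] gives
$$\sum_n\|x^{n+1}-x^n\|^2\le\frac{2\mu\,T_\lambda(0)}{1-\mu\max_i\|A_i\|^2},$$
which is $O(N)$ w.h.p. So one of the first $cN$ sweeps moves the iterate by $O(1)$. Suppose CCD stops as soon as a sweep moves it by at most $\mathrm{tol}\cdot\|y\|$, where $\mathrm{tol}\cdot\sqrt N\to\infty$. Then w.h.p. it stops within the range of the theorem, far from every global minimizer.

**Remark 4.** As $\rho\to0$, noiseless $l_1$ recovery needs $m\sim2\rho N\log(1/\rho)$ measurements [26], which corresponds to $\nu=1$. For these signals, the global $l_q$ minimizer saves a constant factor in measurements. No cyclic method of bounded width obtains that saving in $o(N)$ sweeps.

## V. Conclusion

For Gaussian designs, i.i.d. signals of finite variance and positive Gaussian noise, we have shown the following.

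- (i) In a regular model, the delay equation (5) gives the optimal error of cyclic methods, to any prescribed accuracy, up to a linear number of sweeps. Its limit is the fixed point $e^*$ of Bayes AMP. When $\Psi'(e^*)<1$, Gauss–Seidel updates improve the convergence exponent by a factor strictly between one and two.
- (ii) For every $q\in(0,1)$, there are sparse models in which the global minimizers of (2) are accurate, but approaching them takes order $N$ sweeps. Up to a constant, this is the cost of reading the whole matrix.

Compared with [10], [11], the lower bound for this model needs neither Lipschitz rules nor a bounded number of iterations. We have not optimized the constant $c$, and the results say nothing about CCD beyond $cN$ sweeps. Extending them to greedy or reshuffled update orders remains open.

## References

[1] J. Zeng, Z. Peng, S. Lin and Z. Xu, "A cyclic coordinate descent algorithm for $l_q$ regularization," arXiv:1408.0578, 2014.

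[2] G. Marjanovic and V. Solo, "$l_q$ sparsity penalized linear regression with cyclic descent," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] J. Zeng, Z. Peng and S. Lin, "A Gauss-Seidel iterative thresholding algorithm for $l_q$ regularized least squares regression," arXiv:1507.03173, 2015.

[4] Y. Hu, C. Li, K. Meng and X. Yang, "Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems," arXiv:1708.07010, 2017.

[5] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[6] X. Chen, D. Ge, Z. Wang and Y. Ye, "Complexity of unconstrained $L_2$-$L_p$ minimization," *Math. Program.*, vol. 143, 2014.

[7] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

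[8] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Inf. Inference*, vol. 2, 2013.

[9] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[10] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *Proc. COLT*, 2020.

[11] A. Montanari and Y. Wu, "Statistically optimal first-order algorithms: a proof via orthogonalization," *Inf. Inference*, vol. 13, 2024.

[12] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Proc. STOC*, 2018.

[13] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

[14] A. Manoel, F. Krzakala, E. Tramel and L. Zdeborová, "Swept approximate message passing for sparse estimation," *Proc. ICML*, 2015.

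[15] B. Çakmak, Y. M. Lu and M. Opper, "Analysis of random sequential message passing algorithms for approximate inference," arXiv:2202.08198, 2022.

[16] R. Rossetti, B. Nazer and G. Reeves, "Linear operator approximate message passing (OpAMP)," preprint, 2024.

[17] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, "Sequential dynamics in Ising spin glasses," arXiv:2506.09877, 2025.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[19] Y. M. Lu, "Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[20] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

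[22] E. Sharon, S. Litsyn and J. Goldberger, "Efficient serial message-passing schedules for LDPC decoding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[23] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[24] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[25] G. Reeves, J. Xu and I. Zadik, "All-or-nothing phenomena: from single-letter to high dimensions," *Proc. IEEE CAMSAP*, 2019.

[26] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.
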